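# Level dependence and the limits of implicit designs in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimand is design-based only if the true propensity score is one of the regression's implicit designs (Chen, 2025). How close can a regression come when a binary treatment follows a logit model with unknown slopes? We allow any prespecified regressors and let the contrast depend on the design. First, consider $p\to\infty$ covariates with nearly orthogonal rows, polynomially many units, polynomially fewer regressors than units, and normalized weights of subpolynomial size. With $p^\kappa$ regressors and $k<\kappa<k+1$, the smallest worst-case bias converges, for most slopes, to the value of a one-dimensional rational approximation problem. Interacted polynomial regression of degree $k$ attains this value, and a single outcome with no treatment effects leads all such regressions to report it as an effect. For $k=1$, the interacted linear regression evaluated midway between the two group means is optimal to leading order as selection weakens. Second, in any finite population, we find the fewest regressors that permit an exact causal contrast weighting every unit throughout the logit model. It is the size of the smallest difference basis of the covariate rows, and it almost surely exceeds the number of units when a covariate is continuously distributed.

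## 1. Introduction

Researchers who write down a propensity score usually choose a logit or a probit. Researchers who run a linear regression also commit to a propensity score, often without writing it down. Chen (2025) makes the second commitment explicit. A regression places *potential weights* $\rho_i(1),\rho_i(0)$ on unit $i$. Under treatment probabilities $\pi_i^*$, its estimand is a weighted sum of treatment effects, whatever the outcomes, exactly when

$$\ell_i\equiv\pi_i^*\rho_i(1)+(1-\pi_i^*)\rho_i(0)=0\quad\text{for all } i. \tag{1.1}$$

The solutions of (1.1) are the regression's *implicit designs*. Familiar examples are linear probabilities (Angrist, 1998) and linear odds (Kline, 2011).

This framework evaluates a specification once it has been chosen. It leaves open how much a better choice could achieve. An implicit design is a ratio of potential weights, so treatment interactions can generate nonlinear designs from few regressors, and the choice of contrast adds further freedom. We ask how far these freedoms go:

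(Q1) With a given number of regressors, how small can the violation of (1.1) be?

(Q2) Which regression achieves the minimum, and do interactions help?

(Q3) How many regressors make (1.1) hold exactly throughout the logit model?

For (Q1) and (Q2), we study large populations with $p$ covariates whose rows are nearly orthogonal, as under independent standardized sub-Gaussian covariates. We require polynomially fewer regressors than units, and weights that are normalized and of subpolynomial size. For (Q3), the population is arbitrary and the estimand must give every unit nonzero weight. Our answers are as follows.

(A1) With $p^\kappa$ regressors and $k<\kappa<k+1$, the smallest root mean square of $\ell_i$ tends to an explicit constant $B_k>0$ for most slopes. The lower bound comes from an example: an outcome with no treatment effects on which every such regression reports the effect $B_k$. This part covers both logit and probit.

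(A2) The fully interacted polynomial regression of degree $k$, with a suitable contrast, attains $B_k$. For a logit index with standard deviation $\sigma\to0$, $B_k$ has order $\sigma^{2k+1}$. With the same budget and a generic intercept, uninteracted regressions have error of order at least $\sigma^{k+1}$. For $k=1$, the average of the two Oaxaca–Blinder estimands attains $B_1$ to leading order, including the constant.

(A3) The minimum is the size of the smallest set whose pairwise differences include every covariate row, intercept included. With $m$ distinct rows it lies between $2\sqrt m$ and $m+1$, and both ends occur.

The closest earlier result is Proposition C.11 of Chen (2025): regressors affine in the covariates cannot deliver the average treatment effect (ATE) under all linear propensity scores. We keep its allowance for design-dependent contrasts, but study nonlinear designs, arbitrary regressors, and an unrestricted weighting of treatment effects. Blandhol et al. (2025) and Zhao et al. (2025) give exact conditions for particular additive and interacted specifications. Chen (2026) relates violations of (1.1) to the gap between a given regression and a doubly robust estimator. Han and Ding (2026), continuing work that includes Robins et al. (2007) and Chattopadhyay and Zubizarreta (2023), bound the bias of a given series regression from above. Our bounds optimize over the specification.

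Several tools are borrowed. Lemma A.1 is a version of the dimension argument of Barron (1993), as presented by Hsu (2025). Ghorbani et al. (2021) show that linearized neural networks are limited to polynomial approximation in a similar regime. In our problem the weights in both arms are free, so there is no fixed function to approximate, and the answer is a rational approximation error. The count of leading exponents behind (A3) is standard (Kaveh and Khovanskii, 2012). The midpoint contrast appears in the wage decomposition of Reimers (1983); our contribution is its optimality.

Section 2 gives a leading example and the main bounds. Section 3 specializes to the logit model, and Section 4 concludes. Appendix A contains all proofs.

## 2. Potential weights and level dependence

Units $i\in[n]$ have fixed covariates $x_i\in\mathbb R^p$, fixed potential outcomes $y_i(0),y_i(1)$, and treatment probabilities $\pi_i^*\in(0,1)$. On both $\mathbb R^n$ and $\mathbb R^{2n}$, write $\langle a,b\rangle_n=a'b/n$, with norm $\|\cdot\|_n$. Products and functions of vectors are taken entrywise.

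A *specification* with $K$ regressors is a family of vectors $z_i(w)$, $i\in[n]$, $w\in\{0,1\}$, spanning $\mathbb R^K$; redundant regressors are always dropped. It may depend on $x_1,\dots,x_n$ in any way, but not on the unknown coefficients of the design. Let $G_n=\frac1n\sum_i\mathbb E[z_i(W_i)z_i(W_i)']$. A *contrast* is a row vector $\Lambda$, which may depend on the design. Its potential weights are $\rho_i(w)=\Lambda G_n^{-1}z_i(w)$. Applied to the population regression coefficients, it gives

$$\tau=\frac1n\sum_{i=1}^n\omega_i\,\big(y_i(1)-y_i(0)\big)+\frac1n\sum_{i=1}^n\ell_i\,y_i(0),\qquad \omega_i\equiv\pi_i^*\rho_i(1). \tag{2.1}$$

Following Chen (2025), $\tau$ is a *causal contrast* if $\ell=0$. As $\Lambda$ varies, $\rho$ ranges over

$$V=\big\{(c'z_i(w))_{i,w}:c\in\mathbb R^K\big\}\subset\mathbb R^{2n},$$

a $K$-dimensional space that does not depend on the design.

**Definition 2.1.** The *level dependence* of a contrast is $L=\|\ell\|_n$. The contrast is *normalized* if

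$$\frac1n\sum_i\pi_i^*\rho_i(1)=1=-\frac1n\sum_i(1-\pi_i^*)\rho_i(0).$$

By (2.1), $L$ is the largest effect the regression can report when there are no treatment effects and outcomes have mean square at most one. Normalization says that $\tau=b$ whenever $y_i(w)=a+bw$ for all $i$.

We study single-index designs

$$\pi_i^*=F(v_i),\qquad v_i=\theta'x_i/\sqrt p, \tag{2.2}$$

where $F:\mathbb R\to(0,1)$ is a fixed Lipschitz function and $\theta$ is unknown. The *logit link* is $F(u)=\Psi(\alpha+\sigma u)$, with $\Psi(s)=1/(1+e^{-s})$ and $\sigma>0$.

**2.1. Leading example and core intuition.** Consider the interacted regression

$$Y_i=\gamma_0+\gamma_1'x_i+\tau_0W_i+\tau_1'x_iW_i+\epsilon_i .$$

Let $\bar x_1$ and $\bar x_0$ be the covariate means weighted by $\pi_i^*$ and $1-\pi_i^*$, and set

$$\tau(t)=\tau_0+\tau_1'\big(t\bar x_1+(1-t)\bar x_0\big).$$

The values $t=1$, $t=0$ and $t=\bar\pi\equiv\frac1n\sum_i\pi_i^*$ give the model-based effects on the treated, the untreated, and the whole population. Chen (2025, Appendix C.4) singles out $t\in\{0,1\}$ as the cases with well-behaved implicit designs. Under a logit design, a different value stands out.

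**Proposition 2.1.** *Fix the population, $\theta$ and $\alpha$, and let $\sigma\to0$ in the logit link. Let $\Pi$ be the projection onto the span of the constant and the covariates. Uniformly in $t\in[0,1]$, the contrast $\tau(t)$ has*

$$\ell=\big(t-\tfrac12\big)\,\sigma^2(I-\Pi)v^2+O(\sigma^3).$$

*The coefficient on $W_i$ in the regression on $(1,W_i,x_i)$ has $\ell=\big(\tfrac12-\Psi(\alpha)\big)\sigma^2(I-\Pi)v^2+O(\sigma^3)$.*

The uninteracted coefficient and the model-based ATE thus have opposite leading errors, in line with the reversed group weights of Słoczyński (2022). The midpoint $t=1/2$ has no second-order error at any treatment share.

To see why, note that (1.1) asks $-\rho_i(0)/\rho_i(1)$ to equal the propensity odds, which are exponential in the index. At $t=1$ the denominator is constant, and the regression in effect approximates $e^s$ by $1+s$. At $t=1/2$ it uses $(1+s/2)/(1-s/2)$, which is accurate to one more order. Could other regressors gain still more?

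**2.2. Main results.** Let $U\sim N(0,1)$. For functions on $\mathbb R$, write $\mathbb E[f]=\mathbb E[f(U)]$ and $\|f\|^2=\mathbb E[f^2]$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and put $F_1=F$, $F_0=1-F$. Define

$$B_k=\min\Big\{\|F_1a_1-F_0a_0\|:\ a_0,a_1\in\mathcal P_k,\ \ \mathbb E[F_1a_1]=\mathbb E[F_0a_0]=1\Big\} \tag{2.3}$$

and $A_k=\min_{a\in\mathcal P_k}\|F-a\|$. Both are values of finite-dimensional least-squares problems. Both are positive when $F$ is not a rational function, as with logit and probit.

Assume every $x_i\neq0$, and set

$$r_{il}=\frac{x_i'x_l}{|x_i||x_l|},\qquad D_j=\Big(\frac1{n^2}\sum_{i,l}r_{il}^{2j}\Big)^{-1},\qquad \mu_i=\frac{|x_i|}{\sqrt p},\qquad \eta=\|\mu-1\|_n,\qquad u_i=\frac{\theta'x_i}{|x_i|}.$$

Here $D_j$ is an effective number of degree-$j$ terms in the population. To say that a statement holds for most slopes, we draw $\theta\sim N(0,I_p)$. All probabilities below refer to this draw.

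**Theorem 2.2.** *Let $F$ be Lipschitz and not rational, and let $k\ge0$. There are a continuous function $g$ of polynomial growth, with $\mathbb E[g]=0$ and $\|g\|=1$, and a constant $C$, both depending only on $(F,k)$, such that the following holds. In any population, set*

$$y_i(0)=y_i(1)=g(u_i).$$

*For every specification with $K$ regressors there is a random variable $\Delta$ such that, simultaneously for all normalized contrasts,*

$$|\tau-B_k|\le\Delta\,\|\rho\|_n,\qquad\text{where}\qquad \mathbb E[\Delta^2]^{1/2}\le\Big(\frac{K}{D_{k+1}}\Big)^{1/4}+C\eta .$$

The outcome does not depend on the specification. When the right-hand side is small, different regressions agree on an effect that is not there. This happens in the following regime, where the constant $B_k$ is also best possible.

**Assumption 2.1.** *Along a sequence of populations, $p\to\infty$, $\log n/\log p\to\nu\in(0,\infty)$, and*

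$$\max_{i,l}\big|x_i'x_l/p-\mathbb 1(i=l)\big|\le p^{-1/2+o(1)}.$$

By Bernstein's inequality and a union bound, the display holds almost surely if all covariate entries are independent draws from a fixed sub-Gaussian law with mean zero and variance one. Standardized binary covariates are included.

**Theorem 2.3.** *Let Assumption 2.1 hold and let $F$ be Lipschitz and not rational. Fix an integer $k\ge0$ and $\kappa$ with $k<\kappa<\min(k+1,\nu)$.*

*(1) Take any specifications with $K\le p^\kappa$, and any normalized contrasts with $\|\rho\|_n\le p^{o(1)}$ with probability tending to one. Then $\tau\to B_k$ in probability for the outcomes of Theorem 2.2, and*

$$L\ge B_k-o_P(1).$$

*For the logit link, the bound on $\|\rho\|_n$ may be replaced by $\Lambda G_n^{-1}\Lambda'\le p^{o(1)}$.*

*(2) The regression on all monomials of degree at most $k$ in $x_i$, fully interacted with $W_i$, has $K=O(p^k)$. With probability tending to one it has a normalized contrast with $\|\rho\|_n=O(1)$ and*

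$$L=B_k+o_P(1).$$

*(3) In any regression on $W_i$ and at most $p^\kappa$ uninteracted controls, including a constant, the coefficient on $W_i$ has $L\ge4A_k-o_P(1)$.*

**2.3. Discussion.** As a function of $\kappa$, the best level dependence is a staircase. Once the interacted monomials of degree $k$ are included and the contrast is chosen well, further regressors bring no improvement in the limit until $\kappa$ reaches $\min(k+1,\nu)$. This applies equally to splines, bins, and random features.

*Remark 2.1 (Specification searches).* A regression whose regressors lie in the span of a dictionary has potential weights in that dictionary's space $V$. Theorem 2.2 therefore covers every selection from a prespecified dictionary of size $K$, even one made with knowledge of $\theta$. Stability of a coefficient across such specifications does not certify (1.1). ■

*Remark 2.2 (Size of the weights).* Some bound on the weights is necessary. A specification consisting of the two treatment indicators of a single unit has a normalized causal contrast, with $\|\rho\|_n^2\ge n$. The quantity $\Lambda G_n^{-1}\Lambda'$ is the usual homoskedastic variance factor. For logit, part (1) thus covers any variance inflation that is subpolynomial in $p$. ■

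*Remark 2.3 (What the optimal contrast uses).* Suppose $k\ge1$ and $F$ is strictly increasing. The Gram matrix in part (2) determines $\sum_iF(v_i)x_i$. Two index vectors $v,\tilde v$ that agree on this sum satisfy $\sum_i(F(v_i)-F(\tilde v_i))(v_i-\tilde v_i)=0$, so they coincide. The contrast constructed in the proof is therefore a function of $G_n$, the covariates, and $F$. ■

## 3. Theoretical applications and examples

Throughout this section the design is logit.

**3.1. What do interactions buy?** Theorem 2.3 reduces this question to comparing $B_k$ with $A_k$.

**Proposition 3.1.** *Let $F(u)=\Psi(\alpha+\sigma u)$.*

*(1) For fixed $k$ and $\alpha$, as $\sigma\to0$,*

$$B_k=\frac{1+o(1)}{\binom{2k}{k}\sqrt{(2k+1)!}}\;\sigma^{2k+1},\qquad A_k\ge\frac{|\Psi^{(k+1)}(\alpha)|+o(1)}{\sqrt{(k+1)!}}\;\sigma^{k+1}.$$

*(2) For fixed $\alpha$ and $\sigma$, as $k\to\infty$, $\log B_k=-k\log k+O(k)$. In contrast, there is a $C$ such that $A_k\ge e^{-C\sqrt k}$ for infinitely many $k$.*

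Each derivative of $\Psi$ has finitely many zeros. For generic $\alpha$, and $\nu\ge2k\ge2$, an uninteracted regression with $p^{2k-\varepsilon}$ controls therefore cannot match the order in $\sigma$ that interactions achieve with $O(p^k)$ regressors.

This complements Chen (2025, Section 3.2), who finds that interactions make an exact design-based interpretation fragile. For approximating a logit design with a single, well-chosen contrast, they are an advantage.

**3.2. Optimality of the midpoint.** The optimal contrast in Theorem 2.3 is built from the index. For $k=1$ and weak selection, the two group means suffice.

**Proposition 3.2.** *Let Assumption 2.1 hold with $\nu>1$, and let the link be logit. The level dependence of $\tau(1/2)$ converges in probability to a constant $M=M(\alpha,\sigma)$. For fixed $\alpha$, as $\sigma\to0$,*

$$M=(1+o(1))\,\frac{\sigma^3}{2\sqrt6}=(1+o(1))\,B_1 .$$

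The limits are taken first in $p$ and then in $\sigma$. In this sense, a regression with $2p+2$ regressors does as well as any regression allowed by Theorem 2.3(1) with $\kappa<\min(2,\nu)$.

**3.3. Exact causal contrasts.** We now drop Assumption 2.1, normalization, and the bound on the weights. Let $\tilde x_i=(1,x_i')'$ take $m$ distinct values, and let $\pi_i^*=\Psi(\vartheta'\tilde x_i)$. Say that a specification *covers* $\Theta\subset\mathbb R^{p+1}$ if, for each $\vartheta\in\Theta$, it has a causal contrast with $\omega_i\ne0$ for all $i$. A *difference basis* is a set $S\subset\mathbb R^{p+1}$ such that every $\tilde x_i$ is a difference of two elements of $S$. Let $d$ be the smallest size of a difference basis.

**Theorem 3.3.** *Let $\Theta$ have positive Lebesgue measure.*

*(1) The fewest regressors in a specification covering $\Theta$ is exactly $d$. Some specification with $d$ regressors covers $\mathbb R^{p+1}$ with all $\omega_i>0$.*

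*(2) We have $2\sqrt m\le d\le m+1$. The lower bound is attained when the covariate values form a Cartesian product of two sets of equal size. If the $n$ values of some covariate are linearly independent over $\mathbb Q$, then $d=n+1$.*

*(3) A specification consisting of $W_i$ and uninteracted controls needs at least $m+1$ regressors to cover $\Theta$.*

Values drawn from a joint density are almost surely linearly independent over $\mathbb Q$. With one such covariate, any regression covering the logit model has more regressors than observations.

Discrete covariates allow a large saving. If all $2^p$ combinations of $p$ binary covariates occur and $p$ is even, exactly $2^{p/2+1}$ regressors are needed, against $2^p+1$ without interactions. The optimal regression saturates half of the covariates among the treated and the other half among the controls. It works because logit odds factor across the two halves.

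## 4. Conclusion

The choice of regressors and contrast can bring a regression much closer to a logit design than standard practice does, and our bounds say how much closer. Beyond them, one must either give up the conditions on the weights or let the regressors depend on the slopes, for example by controlling for a fitted propensity score.

Our results concern population estimands, binary treatments, and worst-case outcomes. The optimal contrasts choose their own weighting of treatment effects, which need not be the ATE and, outside Theorem 3.3, need not be positive. They also depend on the design, as the Oaxaca–Blinder contrast does. The lower bounds apply to constant contrasts too, but we have not determined whether constant contrasts can attain them in general.

## Appendix A. Proofs

Let $H_j$ be the monic Hermite polynomials, $\partial=d/du$, and $\delta=u-\partial$. We use three standard facts (see Janson, 1997).

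- If $(U,U')$ are jointly standard normal with correlation $r$, then $\mathbb E[H_j(U)H_l(U')]=\mathbb 1(j=l)\,j!\,r^j$.
- For smooth $f,h$ that, with their derivatives, grow at most exponentially, $\mathbb E[f\,\partial h]=\mathbb E[h\,\delta f]$. Also $\delta H_j=H_{j+1}$, so $\|\delta f\|\le\sqrt{j+1}\,\|f\|$ for $f\in\mathcal P_j$.
- (Hypercontractivity.) For $f\in\mathcal P_j$, $\mathbb E[f^4]^{1/4}\le3^{j/2}\|f\|$.

**Lemma A.1.** *Let $h_0,h_1$ be square-integrable and orthogonal to $\mathcal P_k$, and let $\mathbf h=(h_w(u_i))_{i,w}$. If $\Pi_V$ is the orthogonal projection onto a nonrandom $K$-dimensional subspace of $\mathbb R^{2n}$, then*

$$\mathbb E\|\Pi_V\mathbf h\|_n^2\le\big(\|h_0\|^2+\|h_1\|^2\big)\sqrt{K/D_{k+1}}.$$

*Taking $h_0=0$ gives the corresponding bound for subspaces of $\mathbb R^n$.*

*Proof.* The $u_i$ are jointly standard normal with correlations $r_{il}$. The Hermite expansions of $h_0,h_1$ start at degree $k+1$, so by Cauchy–Schwarz

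$$\big|\mathbb E[h_w(u_i)h_{w'}(u_l)]\big|\le\|h_w\|\,\|h_{w'}\|\,|r_{il}|^{k+1}.$$

Hence $\Sigma=\mathbb E[\mathbf h\mathbf h']$ has Frobenius norm at most $(\|h_0\|^2+\|h_1\|^2)\,n/\sqrt{D_{k+1}}$. Finally, $\mathbb E\|\Pi_V\mathbf h\|_n^2=\operatorname{tr}(\Pi_V\Sigma)/n\le\sqrt K\,\|\Sigma\|_F/n$. □

**Lemma A.2.** *Under Assumption 2.1:*

*(a) $\max_i|\mu_i-1|\le p^{-1/2+o(1)}$, and $D_j\ge p^{\min(j,\nu)-o(1)}$ for each fixed $j\ge1$.*

*(b) If $f$ is continuous with polynomial growth, then $\frac1n\sum_if(u_i)$ and $\frac1n\sum_if(v_i)$ converge in probability to $\mathbb E[f]$.*

*(c) For the logit link, $\min_{i,w}F_w(v_i)\ge p^{-o(1)}$ with probability tending to one.*

Part (b) is a version of a result of Diaconis and Freedman (1984).

*Proof.* (a) The diagonal terms in Assumption 2.1 give the first claim. The remaining terms then give $1/D_j\le1/n+p^{-j+o(1)}$.

(b) Apply Lemma A.1 with $k=0$ to $f-\mathbb E[f]$ and the span of the constant vector. The first average has mean squared error at most $\|f\|^2D_1^{-1/2}\to0$. Since $v_i=\mu_iu_i$, dominated convergence and (a) give $\max_i\mathbb E|f(v_i)-f(u_i)|\to0$.

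(c) By a union bound, $\max_i|v_i|\le3\sqrt{\log n}$ with probability tending to one. On that event $F_w(v_i)\ge\frac12\exp(-|\alpha|-3\sigma\sqrt{\log n})=p^{-o(1)}$. □

**Proof of Proposition 2.1.** Let $f_1=\pi^*/\bar\pi$, $f_0=(1-\pi^*)/(1-\bar\pi)$, and $f_t=tf_1+(1-t)f_0$. Let $\Pi_w$ project onto the constant and the covariates in the inner product weighted by $f_w$. The fitted regression in arm $w$, evaluated at $t\bar x_1+(1-t)\bar x_0$, is

$$\langle f_t,\Pi_wy(w)\rangle_n=\langle f_w\Pi_w(f_t/f_w),\,y(w)\rangle_n .$$

So $\ell=f_1\Pi_1(f_t/f_1)-f_0\Pi_0(f_t/f_0)$. For logit, $f_1/f_0=c\,e^{\sigma v}$ with $c=e^\alpha(1-\bar\pi)/\bar\pi$. Adding and subtracting $f_t$, and using that $I-\Pi_w$ annihilates constants, gives

$$\ell=t\,c\,f_0\,(I-\Pi_0)e^{\sigma v}-(1-t)\,c^{-1}f_1\,(I-\Pi_1)e^{-\sigma v}. \tag{A.1}$$

As $\sigma\to0$, we have $c=1+O(\sigma)$, $f_w=1+O(\sigma)$, and $\Pi_w=\Pi+O(\sigma)$. Since $I-\Pi_w$ also annihilates $v$,

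$$(I-\Pi_w)e^{\pm\sigma v}=\tfrac12\sigma^2(I-\Pi)v^2+O(\sigma^3).$$

This proves the first claim.

For any uninteracted regression whose controls have projection $\Pi$, the Frisch–Waugh–Lovell theorem gives $\rho_i(w)=(w-(\Pi\pi^*)_i)/\tilde G$. Hence

$$\ell=(I-\Pi)\pi^*/\tilde G,\qquad \tilde G=\frac1n\sum_i\mathbb E_{W_i}\big[(W_i-(\Pi\pi^*)_i)^2\big]. \tag{A.2}$$

In the present case $\tilde G=\Psi'(\alpha)+O(\sigma)$ and $(I-\Pi)\pi^*=\frac12\Psi''(\alpha)\sigma^2(I-\Pi)v^2+O(\sigma^3)$. The second claim follows from $\Psi''/\Psi'=1-2\Psi$. □

**Proof of Theorem 2.2.** The functions $F_1a_1-F_0a_0$ allowed in (2.3) form a nonempty finite-dimensional affine space, so a minimizer $(a_0^*,a_1^*)$ exists. If $B_k=0$, then $F(a_0^*+a_1^*)=a_0^*\not\equiv0$ and $F$ is rational. So $B_k>0$, and we may set

$$g=(F_1a_1^*-F_0a_0^*)/B_k .$$

This function is continuous, has polynomial growth, and satisfies $\mathbb E[g]=0$ and $\|g\|=1$.

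The first-order conditions of (2.3) say that $\mathbb E[gF_wa]=0$ for every $a\in\mathcal P_k$ with $\mathbb E[F_wa]=0$. Equivalently, with $\lambda_w=\mathbb E[F_wg]/\mathbb E[F_w]$,

$$h_w\equiv F_w\,(g-\lambda_w)\ \text{ is orthogonal to }\mathcal P_k .$$

It follows that

$$B_k=\mathbb E\big[g\,(F_1a_1^*-F_0a_0^*)\big]=\lambda_1-\lambda_0 .$$

Since $F_w\le1$ and $\lambda_w$ is the $F_w$-weighted mean of $g$,

$$\|h_0\|^2+\|h_1\|^2\le\sum_w\mathbb E[F_w(g-\lambda_w)^2]\le\sum_w\mathbb E[F_wg^2]=1 .$$

For the stated outcomes, $\tau=\frac1n\sum_{i,w}F_w(v_i)\rho_i(w)g(u_i)$. Normalization gives $\frac1n\sum_{i,w}F_w(v_i)\rho_i(w)\lambda_w=\lambda_1-\lambda_0$. Subtracting,

$$\tau-B_k=\langle\rho,\mathbf h+\mathbf e\rangle_n,\qquad \mathbf e_{iw}=\big(F_w(v_i)-F_w(u_i)\big)\big(g(u_i)-\lambda_w\big).$$

Because $\rho\in V$, the first inequality of the theorem holds with $\Delta=\|\Pi_V\mathbf h\|_n+\|\mathbf e\|_n$. Lemma A.1 gives $\mathbb E\|\Pi_V\mathbf h\|_n^2\le\sqrt{K/D_{k+1}}$. Since $|v_i-u_i|=|\mu_i-1||u_i|$,

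$$\mathbb E\|\mathbf e\|_n^2\le C^2\eta^2,\qquad C^2=\operatorname{Lip}(F)^2\sum_w\mathbb E\big[U^2(g(U)-\lambda_w)^2\big].$$

Minkowski's inequality completes the proof. □

**Proof of Theorem 2.3.** (1) By Lemma A.2(a) and $\kappa<\min(k+1,\nu)$, there is an $\varepsilon>0$ with $\mathbb E[\Delta^2]\le p^{-\varepsilon}$ for large $p$. So $\Delta\|\rho\|_n\to0$ and $\tau\to B_k$ in probability. By (2.1), $\tau\le L\,\|g(u)\|_n$, and $\|g(u)\|_n\to1$ by Lemma A.2(b). For logit, Lemma A.2(c) gives, with probability tending to one,

$$\Lambda G_n^{-1}\Lambda'=\frac1n\sum_{i,w}F_w(v_i)\rho_i(w)^2\ge p^{-o(1)}\|\rho\|_n^2 .$$

(2) The specification has at most $2\binom{p+k}{k}$ regressors. Let $N_w=\frac1n\sum_iF_w(v_i)a_w^*(v_i)$, which tends to one by Lemma A.2(b). When both are nonzero, set

$$\rho_i(1)=a_1^*(v_i)/N_1,\qquad\rho_i(0)=-a_0^*(v_i)/N_0 .$$

These weights are normalized. They are polynomials of degree at most $k$ in $x_i$, so $\rho_i(w)=c'z_i(w)$ for some $c$, and they are the potential weights of $\Lambda=c'G_n$. Lemma A.2(b) gives $\|\rho\|_n^2\to\|a_0^*\|^2+\|a_1^*\|^2$ and $L\to B_k$ in probability.

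(3) Let $\Pi$ project onto the controls. In (A.2), $\tilde G\le1/4$, because the constant $1/2$ is a feasible predictor of $W_i$. Let $h$ be the residual of $F$ from $\mathcal P_k$, scaled to norm one, so that $\mathbb E[Fh]=A_k$. Since $\|\pi^*\|_n\le1$,

$$\|(I-\Pi)\pi^*\|_n\,\|h(u)\|_n\ \ge\ \langle\pi^*,h(u)\rangle_n-\|\Pi h(u)\|_n .$$

The last term tends to zero by Lemma A.1. Also $\mathbb E\|\pi^*-F(u)\|_n^2\le\operatorname{Lip}(F)^2\eta^2\to0$. By Lemma A.2(b), the right-hand side therefore tends to $A_k$, while $\|h(u)\|_n\to1$. □

**Proof of Proposition 3.1.** For $a_0,a_1\in\mathcal P_k$, write $\ell=F_1a_1-F_0a_0$. Define

$$T(\zeta)=(1+\zeta)^{k+1}\sum_{j=0}^k\binom{k+j}{j}(-\zeta)^j .$$

The sum truncates the series of $(1+\zeta)^{-k-1}$, so $T(\zeta)=1+O(\zeta^{k+1})$. The polynomial $T$ has degree $2k+1$ and leading coefficient $(-1)^k\binom{2k}k$, and its absolute coefficients sum to at most $2^{3k+2}$. Since $(1+d/ds)^{k+1}$ annihilates $e^{-s}\mathcal P_k$,

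$$T(d/ds)\big[P(s)-e^{-s}Q(s)\big]=P(s)\qquad\text{for }P,Q\in\mathcal P_k. \tag{A.3}$$

*Lower bounds on $B_k$.* Let $(a_0,a_1)$ be feasible in (2.3). We have $\ell/F=a_1-e^{-\alpha-\sigma u}a_0$, so (A.3) gives $T(\partial/\sigma)(\ell/F)=a_1$. Integrating by parts,

$$\mathbb E[fa_1]=\mathbb E\big[\ell\cdot F^{-1}\,T(\delta/\sigma)f\big]\qquad\text{for } f\in\{F,a_1\}, \tag{A.4}$$

where $F^{-1}=1/F$.

For (1), take $f=F$, so that the left side is one. Leibniz's rule gives $\delta^jF=\sum_l\binom jl(-1)^lH_{j-l}F^{(l)}$, and the logit link satisfies $|F^{(l)}|\le C_l\sigma^lF$. Thus $\delta^jF/F\to H_j$ in norm as $\sigma\to0$, and

$$\sigma^{2k+1}\big\|F^{-1}T(\delta/\sigma)F\big\|\to\binom{2k}k\sqrt{(2k+1)!}.$$

Cauchy–Schwarz in (A.4) gives the lower bound in (1).

For (2), take $f=a_1$. The polynomial $T(\delta/\sigma)a_1$ has degree at most $3k+1$ and norm at most $2^{3k+2}(1+\sqrt{3k+1}/\sigma)^{2k+1}\|a_1\|$. Hölder's inequality and hypercontractivity in (A.4) give

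$$\|a_1\|^2\le\|\ell\|\ \mathbb E[F^{-4}]^{1/4}\ 3^{(3k+1)/2}\,2^{3k+2}\big(1+\sqrt{3k+1}/\sigma\big)^{2k+1}\|a_1\|.$$

Here $\mathbb E[F^{-4}]<\infty$ and $\|a_1\|\ge\mathbb E[Fa_1]=1$. Hence $B_k\ge e^{-k\log k-O(k)}$.

*Upper bounds on $B_k$.* Given $P,Q\in\mathcal P_k$, take $a_1(u)=P(\sigma u)$ and $a_0(u)=e^\alpha Q(\sigma u)$. Then

$$\ell=e^\alpha F_0\,\big(e^{\sigma u}P(\sigma u)-Q(\sigma u)\big).$$

Suppose $N\equiv\mathbb E[Fa_1]\neq0$. Adding $\mathbb E[\ell]/\mathbb E[F_0]$ to $a_0$ and dividing both polynomials by $N$ makes the pair feasible. Therefore

$$B_k\le\big(\|\ell\|+|\mathbb E[\ell]|/\mathbb E[F_0]\big)/|N|. \tag{A.5}$$

For (1), note that the functions $e^sP-Q$ form the solution space of a constant-coefficient linear differential equation of order $2k+2$. Their first $2k+2$ Taylor coefficients can thus be prescribed. For $0\le j\le2k+1$, choose $P_j,Q_j\in\mathcal P_k$ with $e^sP_j-Q_j=s^j+O(s^{2k+2})$. The remainder is at most $C|s|^{2k+2}e^{2|s|}$ on $\mathbb R$. Evaluating (A.3) at $s=0$ gives

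$$P_{2k+1}(0)=(-1)^k\binom{2k}k(2k+1)!.$$

Write $H_{2k+1}(u)=\sum_jc_ju^j$, and take $P=\sum_jc_j\sigma^{2k+1-j}P_j$ and $Q=\sum_jc_j\sigma^{2k+1-j}Q_j$. Since $e^\alpha F_0(0)=\Psi(\alpha)$,

$$\ell=\Psi(\alpha)\,\sigma^{2k+1}H_{2k+1}+O(\sigma^{2k+2})\quad\text{in norm}.$$

In particular $\mathbb E[\ell]=O(\sigma^{2k+2})$. Also $N\to\Psi(\alpha)P_{2k+1}(0)$. Now (A.5) matches the lower bound.

For (2), use the classical formula for the diagonal Padé approximant of the exponential (see Baker and Graves-Morris, 1996). With

$$q_k(s)=\sum_{j=0}^k\frac{s^j}{j!}\prod_{l=0}^{j-1}\frac{k-l}{2k-l},$$

it reads

$$e^sq_k(-s)-q_k(s)=\frac{(-1)^ks^{2k+1}}{(2k)!}\int_0^1t^k(1-t)^ke^{st}\,dt .$$

Take $P(s)=q_k(-s)$ and $Q=q_k$. Since $e^\alpha F_0(u)\max(1,e^{\sigma u})\le e^{|\alpha|}$,

$$\|\ell\|\le e^{|\alpha|}\sigma^{2k+1}\,\mathbb E[U^{4k+2}]^{1/2}/(2k)!=e^{-k\log k+O(k)}.$$

Each product in $q_k$ is at most $2^{-j}$ and tends to $2^{-j}$ as $k\to\infty$. By dominated convergence, $N\to\mathbb E[F(U)e^{-\sigma U/2}]>0$. Again (A.5) matches the lower bound.

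*Bounds on $A_k$.* Let $\hat F_j=\mathbb E[FH_j]/\sqrt{j!}=\mathbb E[F^{(j)}]/\sqrt{j!}$. Then $A_k\ge|\hat F_{k+1}|$, which gives the claim in (1).

For (2), the identity $H_j(\zeta)=\sum_l\binom jlH_{j-l}(0)\zeta^l$ and the bound $|H_l(0)|\le\sqrt{l!}$ give $|H_j(\zeta)|\le\sqrt{j!}\,e^{\sqrt j|\zeta|}$ for complex $\zeta$. Suppose $A_k<e^{-C\sqrt k}$ for all large $k$. Then the Hermite series of $F$ converges locally uniformly on $|\zeta|<C$, so $F$ extends analytically to that disc. This is impossible once $C$ exceeds the modulus of a complex pole of $F$. □

**Proof of Proposition 3.2.** Let $\psi_0$ be the residual of $e^{\sigma u}$ from $\mathcal P_1$ in the Gaussian inner product weighted by $F_0$. Let $\psi_1$ be the residual of $e^{-\sigma u}$ with weight $F_1$. Then $h_w\equiv F_w\psi_w$ is orthogonal to $\mathcal P_1$. Since $F_0e^{\sigma u}=e^{-\alpha}F_1$, we also have $|h_w(u)|+|h_w'(u)|\le C(1+|u|)$.

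Use the notation of the proof of Proposition 2.1, and let $\xi_w=\Pi_w\psi_w(v)$. Affine functions of $v$ lie in the range of $\Pi_w$, so the two residuals in (A.1) equal $\psi_w(v)-\xi_w$. The normal equations give

$$\min_iF_w(v_i)\,\|\xi_w\|_n^2\le\langle F_w(v)\xi_w,\xi_w\rangle_n=\langle h_w(v),\xi_w\rangle_n\le\|\Pi h_w(v)\|_n\,\|\xi_w\|_n .$$

Moreover, $\|\Pi h_w(v)\|_n\le\|\Pi h_w(u)\|_n+\|h_w(v)-h_w(u)\|_n$. The first term has second moment $O(\sqrt{(p+1)/D_2})$ by Lemma A.1, and the second has second moment $O(\eta^2)$. Both are polynomially small because $\nu>1$. By Lemma A.2(c), $\|\xi_w\|_n\to0$ in probability.

Lemma A.2(b) and (A.1) now give $L\to M=\|\ell_\infty\|$, where

$$\ell_\infty=\frac12\Big(c_\infty\frac{h_0}{\mathbb E[F_0]}-c_\infty^{-1}\frac{h_1}{\mathbb E[F_1]}\Big),\qquad c_\infty=e^\alpha\frac{\mathbb E[F_0]}{\mathbb E[F_1]} .$$

Let $\sigma\to0$. All remainders below hold in every Gaussian $L^q$ norm with $q<\infty$. With $b_w=w-\Psi(\alpha)$,

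$$F_w/\mathbb E[F_w]=1+b_w\sigma u+O(\sigma^2),\qquad c_\infty=1+O(\sigma^2).$$

The $F_w$-weighted projections of $H_2$ and $H_3$ onto $\mathcal P_1$ are therefore $2b_w\sigma u+O(\sigma^2)$ and $O(\sigma)$. Modulo $\mathcal P_1$, we have $e^{\pm\sigma u}=\sigma^2H_2/2\pm\sigma^3H_3/6+O(\sigma^4)$. Using $uH_2-2u=H_3$,

$$\frac{h_w}{\mathbb E[F_w]}=\frac{\sigma^2}2H_2+\sigma^3\Big(\frac{b_w}2+\frac{(-1)^w}6\Big)H_3+O(\sigma^4).$$

Since $b_0-b_1=-1$, we get $\ell_\infty=-\sigma^3H_3/12+O(\sigma^4)$. Finally $\|H_3\|=\sqrt6$, and Proposition 3.1(1) gives the comparison with $B_1$. □

**Proof of Theorem 3.3.** (1) Under the logit design, (1.1) reads

$$\rho_i(0)=-e^{\vartheta'\tilde x_i}\rho_i(1). \tag{A.6}$$

*Construction.* Let $S$ be a smallest difference basis. Write $\tilde x_i=s_{i0}-s_{i1}$ with $s_{i0},s_{i1}\in S$, using the same pair for units with the same covariates. Let $z_i(w)\in\mathbb R^S$ be $2w-1$ times the indicator vector of $s_{iw}$. By minimality every element of $S$ is used, so these vectors span $\mathbb R^S$. Take $c=(e^{\vartheta's})_{s\in S}$ and $\Lambda=c'G_n$. Then $\rho_i(1)=e^{\vartheta's_{i1}}>0$ and $\rho_i(0)=-e^{\vartheta's_{i0}}$, so (A.6) holds.

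*Lower bound.* Suppose a specification with $K$ regressors covers $\Theta$. For $\rho_i(w)=c'z_i(w)$, condition (A.6) is $Z(\vartheta)c=0$, where $Z(\vartheta)$ has rows $e^{\vartheta'\tilde x_i}z_i(1)'+z_i(0)'$. Call a finite linear combination of functions $\vartheta\mapsto e^{\vartheta's}$ an *exponential sum*. These sums form a ring, and their coefficients are unique.

Let $r$ be the maximal rank of $Z(\vartheta)$ over $\mathbb R^{p+1}$. Fix an $r\times r$ submatrix whose determinant $J(\vartheta)$ is not identically zero. Since $J$ is analytic, $J(\vartheta_0)\ne0$ for some $\vartheta_0\in\Theta$. Coverage provides $c_0$ with $Z(\vartheta_0)c_0=0$ and $c_0'z_i(1)\neq0$ for all $i$.

Define $c(\vartheta)$ as follows. Its coordinates outside the columns of the submatrix are those of $J(\vartheta)c_0$. The others solve the $r$ selected rows of $Z(\vartheta)c=0$ by Cramer's rule. The factor $J$ cancels the denominator, so every coordinate is an exponential sum. Where $J\ne0$, the selected rows span the row space, so $Z(\vartheta)c(\vartheta)=0$. By continuity this holds everywhere. Also $c(\vartheta_0)=J(\vartheta_0)c_0$.

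Let $\mathcal U$ be the real span of the $K$ coordinate functions of $c(\cdot)$, and put $\phi_{iw}=c(\cdot)'z_i(w)\in\mathcal U$. Then

$$\phi_{i1}\not\equiv0,\qquad\phi_{i0}(\vartheta)=-e^{\vartheta'\tilde x_i}\phi_{i1}(\vartheta).$$

For a nonzero exponential sum $\phi$, let $\operatorname{lead}(\phi)$ be its lexicographically largest exponent. Set $S=\{\operatorname{lead}(\phi):0\neq\phi\in\mathcal U\}$. Sums with distinct leading exponents are linearly independent, so $|S|\le K$. The lexicographic order is translation invariant, so

$$\tilde x_i=\operatorname{lead}(\phi_{i0})-\operatorname{lead}(\phi_{i1}).$$

Thus $S$ is a difference basis, and $K\ge d$.

(2) The set $\{0,\tilde x_1,\dots,\tilde x_n\}$ shows that $d\le m+1$.

Given any difference basis, form a graph on it with one edge for each distinct $\tilde x_i$, joining a pair with that difference. The first coordinates of adjacent vertices differ by exactly one. Hence the $m$ edges are distinct, and the parity of the integer part of the first coordinate makes the graph bipartite. It follows that $m\le d^2/4$.

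If the covariate values form $\mathcal X_1\times\mathcal X_2$, then

$$\{(1,a,0):a\in\mathcal X_1\}\cup\{(0,0,-b):b\in\mathcal X_2\}$$

is a difference basis. Its size is $2\sqrt m$ when the factors have equal size.

A cycle in the graph gives a vanishing signed sum of distinct rows $\tilde x_i$. Linear independence of one covariate's values over $\mathbb Q$ rules this out and forces $m=n$. The graph is then a forest with $n$ edges, so $d\ge n+1$.

(3) Here $\rho_i(w)=bw-f_i$, with $f$ in the span of the controls. Condition (1.1) says $f=b\pi^*$, and $\omega_i\neq0$ forces $b\ne0$. So the span of the controls contains $\pi^*$ for every $\vartheta\in\Theta$.

Suppose $\sum_{\tilde x}\gamma_{\tilde x}\Psi(\vartheta'\tilde x)=0$ on $\Theta$, where the sum runs over distinct rows. By analyticity, this holds on all of $\mathbb R^{p+1}$. Fix slopes $\theta$ for which the $m$ numbers $o_x=e^{\theta'x}$ are distinct, and let $s$ be the exponential of the intercept. The rational functions $so_x/(1+so_x)$ have distinct poles, so $\gamma=0$. The controls therefore span at least $m$ dimensions, and $W_i$ adds one more. □
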